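# Deconvolution on Positive Definite Matrices from Two Measurements with Unknown Isotropic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random $m\times m$ positive definite matrix $X$, $m\ge2$, is measured twice, as $Y_j=X^{1/2}\varepsilon_jX^{1/2}$. We assume only that the errors are positive definite and isotropic: given $X$ and their eigenvalues, their eigenframes are independent and uniformly distributed. The eigenvalues may have any unknown joint law and may depend on $X$. We construct one estimator of the density of the shape $X/|X|^{1/m}$ whose squared $L^2$ risk on Sobolev balls of smoothness $\sigma$ is $O((\log n)^{-2\sigma})$, uniformly over all such errors. This rate cannot be improved even when the errors are known to be Wishart. The density of $X$ itself is estimable at the same rate if $\log|\varepsilon_1|$ is independent of $X$ and has a known characteristic function that decays at most exponentially. We also determine exactly which ranks of singular errors allow the law of the shape to be identified.

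## 1 Introduction

Diffusion tensor imaging (DTI) produces noisy $3\times3$ positive definite matrices. One wants to estimate the distribution of the underlying matrices, or to compare it between groups [14]. Kim and Richards [10] formulated this as a deconvolution problem on $\mathcal P_m$, the space of $m\times m$ positive definite matrices. Their error is orthogonally invariant, independent of the signal, and of known law. Dividing by its Helgason–Fourier transform, they obtain the rate $(\log n)^{-2\sigma}$ for Wishart errors and $(\log n)^{-\sigma}$ for Gaussian errors. Matching lower bounds appear in [6] for Wishart errors, with details for $m=2$, and in [9] for the hyperbolic plane.

In practice the error law is seldom known, and it may change with the scanner, the subject and the tissue. The Euclidean remedy is to measure each subject twice [11, 12, 3]. Capitao-Miniconi, Gassiat and Lehéricy [2] allow general error laws, provided the errors are independent of the signal and of each other and the signal has light tails. For compactly supported signals their minimax rate is $(\log\log n/\log n)^{2\sigma}$, with constants depending on the size of the noise. Hu and Schennach [8] allow signal-dependent errors, using three observed variables and injectivity hypotheses. No Euclidean result can be uniform over all isotropic errors, because Gaussian noise of large variance makes any two signals indistinguishable.

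Kim and Richards expected the geometry of $\mathcal P_m$ to make deconvolution harder. We show that it also permits uniformity over all isotropic errors. The object that can be recovered is the law of the *shape* $X/|X|^{1/m}$, which in DTI carries the orientation and the anisotropy.

* From two nonsingular measurements with isotropic errors, the shape density can be estimated at the rate $(\log n)^{-2\sigma}$ (Theorem 1). Neither the estimator nor its sampling distribution depends on the error law. No moment, tail or nonvanishing condition is needed.
* This is the minimax rate already for known Wishart errors and any fixed number of measurements (Theorem 3).
* To recover the density of $X$ itself, it suffices to know the law of the scalar $|\varepsilon_1|$, if this scalar is independent of $X$ and satisfies the usual lower bound on its transform (Theorem 2).
* For isotropic errors of ranks $q_1,\dots,q_r$, the law of the shape is identifiable if and only if $\sum_j\min(q_j,m-1)\ge m$ (Theorem 4). In particular, one measurement is not enough.

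As a corollary, the shape distributions of two groups can be compared by a test of guaranteed level, even when the groups have different unknown isotropic errors.

The mechanism is easiest to see for $m=2$, where shapes are points of the unit disc. Let $\zeta_0,\zeta_1,\zeta_2$ be the shapes of $X,Y_1,Y_2$. The mean value property gives
$$\mathbb E[\zeta_1^a\bar\zeta_2^b\mid X]=\zeta_0^a\bar\zeta_0^b ,$$
and these statistics are bounded however large the errors are. The completeness of products of harmonic functions is an idea of Calderón [1].

For general $m$ we draw random flags from the observations. The fact that their law is free of the errors is a sampling form of Furstenberg's Poisson formula [5]. For a single line it is the device behind Tyler's estimator [16]. We then show that one flag and one line give a Euclidean convolution equation with a universal error, and we invert it. The characteristic function of that error is an integral of Rankin–Selberg type. Such integrals are evaluated in [4, Theorem C], and we give an elementary derivation of the one we need.

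## 2 Preliminaries

Throughout, $m\ge2$.

$K$: the orthogonal group $O(m)$, with Haar probability measure $\mathrm dk$.

$|x_j|$: the leading principal minor of order $j$ of $x\in\mathcal P_m$, with $|x_0|=1$ and $|x_m|=|x|$.

$\mathcal S_m$: the matrices in $\mathcal P_m$ of determinant one.

$x^\circ=|x|^{-1/m}x$: the shape of $x$. We also put $u(x)=m^{-1/2}\log|x|$.

For the metric $\operatorname{tr}((x^{-1}\mathrm dx)^2)$, the map $x\mapsto(u(x),x^\circ)$ is an isometry of $\mathcal P_m$ onto $\mathbb R\times\mathcal S_m$. On either $\mathcal P_m$ or $\mathcal S_m$, densities and the $L^2$ norm $\|\cdot\|$ refer to the Riemannian volume $\mathrm d_*x$, and $\Delta$ is the nonnegative Laplacian.

### The Deconvolution Problem with Repeated Measurements

For a random signal $X\in\mathcal P_m$ we observe
$$Y_j=X^{1/2}\varepsilon_jX^{1/2},\qquad j=1,\dots,r. \tag{2.1}$$
The errors are positive definite unless we say otherwise. In [10] the factors are written in the opposite order, but the convolution formula analyzed there is that of (2.1), as in [6].

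**Definition.** The errors are *isotropic* if, for all $k_1,\dots,k_r\in K$,
$$(X,k_1\varepsilon_1k_1',\dots,k_r\varepsilon_rk_r')\overset{\mathcal L}{=}(X,\varepsilon_1,\dots,\varepsilon_r).$$

This holds if the errors are independent and $K$-invariant given $X$. It places no restriction on the joint law of $X$ and the eigenvalues of the errors.

**The problem.** We observe (2.1) for $n$ independent subjects. Their signals have a common law. Their errors are isotropic, with unknown laws that may differ between subjects. We wish to estimate the density of $X^\circ$.

A scalar factor can be moved from $X$ to the errors, so $|X|$ cannot be recovered without a further assumption.

### Spherical Functions and Inversion

Let $\mathfrak a=\{t\in\mathbb R^m:\sum_jt_j=0\}$, with its bilinear inner product extended to $\mathfrak a+i\mathfrak a$. For $x\in\mathcal S_m$ define $H(x)\in\mathfrak a$ and $\delta\in\mathfrak a$ by
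$$H_j(x)=\log\frac{|x_j|}{|x_{j-1}|},\qquad \delta_j=\frac{m+1-2j}{4}.$$
The spherical functions are
$$\varphi_z(x)=\int_K e^{\langle z-\delta,\,H(kxk')\rangle}\,\mathrm dk,\qquad z\in\mathfrak a+i\mathfrak a. \tag{2.2}$$

We use the following standard facts [7, Chapter IV], [15]. The function $\varphi_z(x)$ is entire in $z$ and invariant under permutations of the coordinates of $z$. For $\lambda\in\mathfrak a$, we have $|\varphi_{i\lambda}|\le1$ and $\Delta\varphi_{i\lambda}=(|\lambda|^2+|\delta|^2)\varphi_{i\lambda}$. For $h\in C_c^\infty(\mathcal S_m)$,
$$h(w)=\int_{\mathfrak a}\int_{\mathcal S_m}h(x)\,\varphi_{i\lambda}(w^{-1/2}xw^{-1/2})\,\mathrm d_*x\;\varpi(\lambda)\,\mathrm d\lambda, \tag{2.3}$$
where
$$\varpi(\lambda)=c_m\prod_{j<l}(\lambda_j-\lambda_l)\tanh\pi(\lambda_j-\lambda_l)$$
and $c_m>0$ is a normalizing constant. Formula (2.3) is the spectral resolution of $\Delta$. In particular $\Delta\ge|\delta|^2$.

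### Sobolev Classes and Smoothing

For $\mathcal X=\mathcal S_m$ or $\mathcal P_m$ and $\sigma,Q>0$, let $H_\sigma(\mathcal X,Q)$ be the set of square-integrable probability densities with $\|\Delta^{\sigma/2}f\|^2\le Q$. This class is bounded in $L^2$.

Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For $T\ge1$ put
$$G_T(\lambda)=\eta(|\lambda|/T)\,\varpi(\lambda),\qquad \kappa_T(w,x)=\int_{\mathfrak a}G_T(\lambda)\,\varphi_{i\lambda}(w^{-1/2}xw^{-1/2})\,\mathrm d\lambda. \tag{2.4}$$
This bounded, real, symmetric kernel represents the contraction $\Pi_T=\eta\big((\Delta-|\delta|^2)^{1/2}/T\big)$ of $L^2(\mathcal S_m)$. Hence
$$\|f-\Pi_Tf\|^2\le Q\,(T/2)^{-2\sigma},\qquad f\in H_\sigma(\mathcal S_m,Q). \tag{2.5}$$

Repeated integration by parts with $\Delta$ shows that the inner integral in (2.3) decreases rapidly in $\lambda$, uniformly in $w$. So $\Pi_Th\to h$ uniformly for $h\in C_c^\infty(\mathcal S_m)$. By Fubini's theorem,
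$$\text{the functions } w\mapsto\mathbb E\,\kappa_T(w,X^\circ),\ T\ge1,\ \text{ determine the law of } X^\circ. \tag{2.6}$$

## 3 Deconvolution Density Estimation with Unknown Errors

The proofs for this section and the next are in Section 5.

### Random Flags

The *flag* of an $m\times p$ matrix of rank $p$ is the sequence of subspaces spanned by its first $1,2,\dots,p$ columns.

**Lemma 1.** Let the errors be isotropic and positive semidefinite, with $\operatorname{rank}\varepsilon_j\ge p_j$ almost surely. Let $\Gamma_j$ be standard normal $m\times p_j$ matrices, independent of each other and of everything else. Given $X$ and the eigenvalues of all the errors, the flags of the matrices $Y_j^{1/2}\Gamma_j$ are independent and are distributed as the flags of $X^{1/2}\Gamma_j$.

Now take $r=2$, $p_1=m-1$ and $p_2=1$. Put
$$F=Y_1^{1/2}\Gamma_1,\qquad v=Y_2^{1/2}\Gamma_2,\qquad \xi=(\text{flag of }F,\ \text{line of }v).$$
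Let $P_x$ be the law of such a pair when the columns of $(F,v)$ are independent $N(0,x)$ vectors. By Lemma 1, the conditional law of $\xi$ is $P_X=P_{X^\circ}$. An invertible matrix $g$ acts on pairs, and it carries $P_x$ to $P_{gxg'}$.

### A Convolution Property with a Universal Error

Let $A_j$ be the leading principal minor of order $j$ of $F$, with $A_0=1$. Let $D_j$ be the determinant of the first $j$ rows of $(F_1,\dots,F_{j-1},v)$, where $F_1,F_2,\dots$ are the columns of $F$. Define $V(\xi)$ as the orthogonal projection onto $\mathfrak a$ of
$$\big(\log(D_j^2/A_{j-1}^2)\big)_{1\le j\le m}.$$
It is unchanged when $v$ is rescaled, or when $F$ is multiplied on the right by an invertible upper triangular matrix. So it is a function of $\xi$. Write
$$\mu_k(s)=\mathbb E\,(\chi_k^2)^{is}=2^{is}\,\Gamma(k/2+is)/\Gamma(k/2).$$

**Lemma 2.** If $\xi\sim P_x$, $x\in\mathcal S_m$ and $\det g=\pm1$, then for $t\in\mathfrak a$,
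$$\mathbb E\,e^{i\langle t,V(g\xi)\rangle}=M(t)\,e^{i\langle t,H(gxg')\rangle}, \tag{3.1}$$
where
$$M(t)=\frac{\prod_{j=1}^m\Big[\prod_{k=1}^{m-j+1}\mu_k(t_j)\prod_{k=1}^{j-1}\mu_k(-t_j)\Big]}{\prod_{j<l}\mu_{l-j+1}(t_j-t_l)}. \tag{3.2}$$
The function $M$ has no zeros. With $a_m=\frac\pi2m^{3/2}$, for every multi-index $\alpha$,
$$|\partial^\alpha(1/M)(t)|\le C_{m,\alpha}(1+|t|)^{|\alpha|}e^{a_m|t|}. \tag{3.3}$$

### The Estimator

Averaging (3.1) over $g\in K$ gives the functions $\varphi_{\delta+it}$, whereas (2.4) requires $\varphi_{i\lambda}$. We pass from one family to the other by Cauchy's formula. Define
$$b_T(t)=\frac1\pi\int_{\mathbb R}G_T(t-s\delta)\,\frac{e^{(1+is)^2}}{1+is}\,\mathrm ds,\qquad \psi_T(y)=\int_{\mathfrak a}\frac{b_T(t)}{M(t)}\,e^{i\langle t,y\rangle}\,\mathrm dt,$$
$$\Psi_T(w,\xi)=\int_K\psi_T\big(V(kw^{-1/2}\xi)\big)\,\mathrm dk,\qquad w\in\mathcal S_m. \tag{3.4}$$
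The last integrand is taken to be zero when one of the minors $A_j,D_j$ vanishes.

**Lemma 3.** The function $\psi_T$ is a real Schwartz function on $\mathfrak a$. If $\xi\sim P_x$ with $x\in\mathcal S_m$, then $\mathbb E\,\Psi_T(w,\xi)=\kappa_T(w,x)$.

Draw $\xi_1,\dots,\xi_n$, one from each subject. For $n$ large enough that $T\ge1$ below, put
$$T=\frac{\log n}{8m^{3/2}},\qquad \tau=n^{-1/8},\qquad \tilde f_n(w)=\frac1n\sum_{\ell=1}^n\Psi_T(w,\xi_\ell). \tag{3.5}$$
The estimator is
$$f_n=\begin{cases}(\tilde f_n-\tau)_+&\text{if }\|(\tilde f_n-\tau)_+\|\le\log n,\\ 0&\text{otherwise.}\end{cases} \tag{3.6}$$
It uses neither $\sigma$, nor $Q$, nor any information about the errors. Averaging it over the auxiliary normal variables gives a nonrandomized estimator whose risk is no larger. The constants in (3.5) are chosen for the proofs and are not tuned for practical sample sizes.

## 4 Rates of Convergence of the Estimator

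We write $a_n\ll b_n$, or $b_n\gg a_n$, for $a_n=O(b_n)$.

**Theorem 1.** Let $r=2$, let the errors be positive definite and isotropic, and let $X^\circ$ have density $f$. If $T\ge1$ and $\|f\|\le\log n$, then
$$\mathbb E\|f_n-f\|^2\le2\|f-\Pi_Tf\|^2+C\,n^{-1/8}(\log n)^2, \tag{4.1}$$
where $C$ depends only on $m$ and $\eta$. Consequently, for all $\sigma,Q>0$,
$$\sup_{f\in H_\sigma(\mathcal S_m,Q)}\ \sup_{\text{isotropic errors}}\ \mathbb E\|f_n-f\|^2\ll(\log n)^{-2\sigma}.$$

**Example.** Let the errors be Gaussian, that is, distributed according to the heat kernel of $\mathcal S_m$. For $m=2$, the minimax rate from one measurement with this known error is $(\log n)^{-\sigma}$ [9, Corollary 3.4]. A second measurement gives $(\log n)^{-2\sigma}$, with the error law unknown. In Euclidean space a second Gaussian measurement only halves the variance.

**Example.** If $\|\exp(a\Delta^{1/2})f\|\le Q$ for some $a>0$, then $\|f-\Pi_Tf\|\le Qe^{-aT/2}$. By (4.1), the same estimator then converges at a polynomial rate, uniformly over the errors.

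We next restore the determinant.

**Theorem 2.** Let $r=2$ and let the errors be positive definite and isotropic. Suppose that, for every subject, $u(\varepsilon_1)$ is independent of $X$ and has the same known characteristic function $\phi$, with
$$|\phi(\omega)|\ge c\exp(-\gamma|\omega|^\beta)$$
for some $c,\gamma>0$ and $\beta\ge1$. Then there is an estimator $f_n^*$ of the density $f$ of $X$ such that, for all $\sigma,Q>0$,
$$\mathbb E\|f_n^*-f\|^2\ll(\log n)^{-2\sigma/\beta},$$
uniformly over $f\in H_\sigma(\mathcal P_m,Q)$ and over all such errors.

Nonsingular Wishart errors satisfy the hypothesis with $\beta=1$, since their determinant is a product of independent chi-square variables. Gaussian errors on $\mathcal P_m$ satisfy it with $\beta=2$. With two measurements, both of these rates from [10] therefore hold when only the law of the determinant is known.

### The Wishart Distribution

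**Theorem 3.** Fix $r\ge1$. Let the errors be independent of $X$ and of each other, with known laws $W_m(N_j,\mathbf I_m)$, where each $N_j$ is a positive integer or exceeds $m-1$. Let $X$ take values in $\mathcal X=\mathcal S_m$ or $\mathcal P_m$, with density $f$. Then, for all $\sigma,Q>0$,
$$\inf_{\hat f}\sup_{f\in H_\sigma(\mathcal X,Q)}\mathbb E\|\hat f-f\|^2\gg(\log n)^{-2\sigma}.$$

Thus the rate in Theorem 1 is minimax. The class of all isotropic errors has the same minimax rate as a single known Wishart law.

### Singular Errors and the Number of Measurements

**Theorem 4.** Fix $q_1,\dots,q_r\in\{1,\dots,m\}$ and put $p_j=\min(q_j,m-1)$. Consider all models (2.1) with isotropic positive semidefinite errors such that $\operatorname{rank}\varepsilon_j=q_j$ almost surely.

(a) Within this class, the law of $(Y_1,\dots,Y_r)$ determines the law of $X^\circ$ if and only if $p_1+\dots+p_r\ge m$.

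(b) If $p_1+\dots+p_{r-1}\ge m-1$ for some ordering of the measurements, there is an estimator satisfying the bounds of Theorem 1.

The conditions in (a) and (b) agree whenever some $q_j$ equals $1$, $m-1$ or $m$, and so always for $m\le3$. When (a) applies but (b) does not, we prove identifiability only.

### Comparing Two Groups

For $\det g=\pm1$ and $y\in\mathbb R^{m-1}$, let $B_{g,y}$ be the set of $\xi$ such that $V(g\xi)$ is defined and
$$V_{j+1}(g\xi)-V_j(g\xi)\ge y_j,\qquad j=1,\dots,m-1.$$
Let $\mathcal B$ be the class of these sets.

**Corollary.** Consider two independent groups of $n$ subjects, each measured twice with positive definite isotropic errors. The error laws may differ between the groups. Apply a level $\alpha$ permutation test, $0<\alpha<1$, to the largest absolute difference over $\mathcal B$ between the two empirical distributions of $\xi$. If the groups have the same law of $X^\circ$, the test rejects with probability at most $\alpha$, for every $n$. If the two laws are fixed and different, its power tends to one, uniformly over the errors.

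## 5 Proofs

The letter $C$ denotes constants that may change from line to line.

### Proof of Lemma 1

Let $k_1,\dots,k_r$ be independent Haar matrices, independent of everything else. By isotropy we may replace each $\varepsilon_j$ by $k_j\varepsilon_jk_j'$, which has the same eigenvalues. A centered normal vector is determined in law by its covariance. So we may then replace $Y_j^{1/2}\Gamma_j$ by $X^{1/2}k_j\varepsilon_j^{1/2}\Gamma_j$.

Condition on $X$ and on all the $\varepsilon_j$ and $\Gamma_j$. Almost surely $\varepsilon_j^{1/2}\Gamma_j$ has rank $p_j$. Since $K$ acts transitively on flags of a given length, the flags of $k_j\varepsilon_j^{1/2}\Gamma_j$ are independent and uniformly distributed. The flag of $\Gamma_j$ is also uniformly distributed, and the lemma follows. ∎

### Proof of Lemma 2

Since $g\xi\sim P_{gxg'}$, we may take $g=\mathbf I_m$. Write $x=LL'$ with $L$ lower triangular. Multiplying $(F,v)$ by $L$ multiplies every minor formed from the first $j$ rows by $L_{11}\cdots L_{jj}$. It therefore adds $H(x)$ to $V$. This proves (3.1) with $M=M_m$, where
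$$M_l=\mathbb E\prod_{j\le l}(D_j^2/A_{j-1}^2)^{it_j}$$
and $(F,v)$ is standard normal.

We use the Bartlett decomposition [13]. A standard normal $p\times q$ matrix, $p\le q$, equals $LO$, where $L$ is lower triangular and $O$ has orthonormal rows. The variables $O,L_{11},\dots,L_{pp}$ are independent, and $L_{jj}^2\sim\chi^2_{q-j+1}$.

For $l\ge2$ we have $M_l=\mathbb E[R\,(D_l^2)^{it_l}]$, where
$$R=(A_{l-1}^2)^{-it_l}\prod_{j<l}(D_j^2/A_{j-1}^2)^{it_j}.$$
The variable $R$ is a function of the first $l-1$ rows of $(F_1,\dots,F_{l-1},v)$. Write this $(l-1)\times l$ matrix as $LO$. Then
$$R(LO)=R(O)\prod_{j<l}(L_{jj}^2)^{i(t_j-t_l)},\qquad D_l^2=\chi_1^2\prod_{j<l}L_{jj}^2 .$$
Here $\chi_1^2$ is the squared distance from row $l$ to the span of the earlier rows, and it is independent of those rows. Comparing the resulting expressions for $M_l$ and $\mathbb ER$ gives
$$M_l=\mu_1(t_l)\prod_{j<l}\frac{\mu_{l-j+1}(t_j)}{\mu_{l-j+1}(t_j-t_l)}\;\mathbb ER. \tag{5.1}$$

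Next apply the decomposition to the columns of the leading $(l-1)\times(l-1)$ block of $F$. The ratios $D_j/A_{j-1}$, $j<l$, depend only on $v$ and on the flag of this block. They are therefore independent of $A_{l-1}^2$, which is a product of independent $\chi_1^2,\dots,\chi_{l-1}^2$ variables. Thus
$$\mathbb ER=M_{l-1}\prod_{k<l}\mu_k(-t_l). \tag{5.2}$$
Starting from $M_1=\mu_1(t_1)$, equations (5.1) and (5.2) give (3.2).

The product formula $|\mu_k(s)|^2=\prod_{j\ge0}\big(1+s^2/(j+k/2)^2\big)^{-1}$ shows that
$$1\ge|\mu_k(s)|\ge|\mu_1(s)|=(\cosh\pi s)^{-1/2}\ge e^{-\pi|s|/2}.$$
The numerator of (3.2) has $m$ factors for each $j$, so $|M(t)|\ge e^{-a_m|t|}$. The derivatives of $\log M$ are, up to constants, sums of polygamma functions on vertical lines in the right half-plane. Each is $O(1+|t|)$, and (3.3) follows. ∎

### Proof of Lemma 3

All derivatives of $\varpi$ have polynomial growth. Hence
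$$|\partial^\alpha b_T(t)|\le C\,T^C\int_{\mathbb R}e^{-s^2}\,\mathbf 1\{|t-s\delta|\le T\}\,\mathrm ds. \tag{5.3}$$
For fixed $T$ this has Gaussian decay in $t$. By (3.3), $b_T/M$ is a Schwartz function, and so is $\psi_T$. Replacing $t$ by $-t$ conjugates both $b_T$ and $M$, so $\psi_T$ is real.

Fix $x$ and $\lambda$. The function $E(\zeta)=\varphi_{i\lambda+\zeta\delta}(x)$ is entire and bounded on the strip $|\operatorname{Re}\zeta|\le1$. Integrating $e^{\zeta^2}E(\zeta)/\zeta$ around the strip gives
$$E(0)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(1+is)^2}}{1+is}\,\big[E(1+is)+E(-1-is)\big]\,\mathrm ds .$$
Let $\lambda^*$ be $\lambda$ with its coordinates reversed. Since $\delta^*=-\delta$, permutation invariance gives
$$E(-1-is)=\varphi_{i\lambda^*+(1+is)\delta}(x).$$
Now integrate against $G_T(\lambda)=G_T(\lambda^*)$. The two terms contribute equally, and the substitution $t=\lambda+s\delta$ yields
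$$\int_{\mathfrak a}G_T(\lambda)\,\varphi_{i\lambda}(x)\,\mathrm d\lambda=\int_{\mathfrak a}b_T(t)\,\varphi_{\delta+it}(x)\,\mathrm dt. \tag{5.4}$$

Finally, (3.1), (2.2) and Fubini's theorem give
$$\mathbb E\,\Psi_T(w,\xi)=\int_{\mathfrak a}b_T(t)\,\varphi_{\delta+it}(w^{-1/2}xw^{-1/2})\,\mathrm dt.$$
By (5.4) this equals $\kappa_T(w,x)$. ∎

### Proof of the Upper Bounds

The mass of $f$ may lie anywhere in $\mathcal S_m$, so we need a bound over the whole space.

**Lemma 4.** Let $(c_\ell,\xi_\ell)$, $\ell\le n$, be independent, where $c_\ell\in\mathbb C$, $|c_\ell|\le1$, and the law of each $\xi_\ell$ is a mixture of the laws $P_x$. For $T$ as in (3.5),
$$\mathbb E\sup_{w\in\mathcal S_m}\Big|\frac1n\sum_{\ell=1}^n\big(c_\ell\Psi_T(w,\xi_\ell)-\mathbb E[c_\ell\Psi_T(w,\xi_\ell)]\big)\Big|\le C\,n^{-1/4},$$
where $C$ depends only on $m$ and $\eta$.

*Proof.* Use the successive differences of the coordinates as linear coordinates on $\mathfrak a$. In these coordinates put $\rho_T=\partial_1\cdots\partial_{m-1}\psi_T$. Since $\psi_T$ is a Schwartz function,
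$$\psi_T(V(g\xi))=\int_{\mathbb R^{m-1}}\mathbf 1\{\xi\in B_{g,y}\}\,\rho_T(y)\,\mathrm dy. \tag{5.5}$$

The Fourier transform of $\rho_T$ is $b_T/M$ times a fixed polynomial. By the Cauchy–Schwarz inequality and the Euclidean Plancherel formula, $\|\rho_T\|_1$ is at most $C$ times the sum of the $L^2$ norms of the derivatives of this transform of order at most $m$. On the set in (5.3) we have $|t|\le T+|s||\delta|$. So (3.3), (5.3) and Minkowski's integral inequality give
$$\|\rho_T\|_1\le C\,T^Ce^{a_mT}\le C(\log n)^C\,n^{\pi/16}. \tag{5.6}$$

Each $B_{g,y}$ is defined by the nonvanishing of the minors of $g(F,v)$ and by the inequalities
$$(D_{j+1}A_{j-1})^2\ge e^{y_j}(D_jA_j)^2 .$$
These are polynomial conditions on the entries of $(F,v)$, and their number and degrees depend only on $m$. Hence $\mathcal B$ is a Vapnik–Chervonenkis class, and it picks out at most $(n+1)^C$ subsets of any $n$ points [17, Section 2.6].

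Almost surely $(F,v)$ is nonsingular. For each $w$, the minors in (3.4) are then nonzero for almost every $k$. By dominated convergence $\Psi_T(w,\xi_\ell)$ is continuous in $w$, so the supremum may be taken over a countable set.

Let $e_\ell$ be independent random signs. By symmetrization, (3.4) and (5.5), the expectation in the lemma is at most
$$\frac{2\|\rho_T\|_1}{n}\;\mathbb E\max_{B\in\mathcal B}\Big|\sum_{\ell}e_\ell c_\ell\mathbf 1\{\xi_\ell\in B\}\Big| .$$
Given the data, this is a maximum of at most $(n+1)^C$ sums whose real and imaginary parts are sub-Gaussian with variance factor $n$. Its expectation is at most $C\sqrt{n\log n}$. The lemma follows from (5.6), since $\pi/16<1/4$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 3, $\mathbb E\tilde f_n=\Pi_Tf$. By Lemma 4 and Markov's inequality, the event
$$\Omega=\Big\{\sup_w|\tilde f_n(w)-\Pi_Tf(w)|\le\tau\Big\}$$
has probability at least $1-Cn^{-1/8}$. On $\Omega$,
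$$(\Pi_Tf-2\tau)_+\le(\tilde f_n-\tau)_+\le(\Pi_Tf)_+ .$$
Since $\|\Pi_Tf\|\le\|f\|\le\log n$, the first case of (3.6) applies. Since $f\ge0$, the same inequalities give
$$|f_n-f|\le|\Pi_Tf-f|+\min(f,2\tau).$$
Also $\int\min(f,2\tau)^2\,\mathrm d_*x\le2\tau$, because $f$ integrates to one. Therefore, on $\Omega$,
$$\|f_n-f\|^2\le2\|\Pi_Tf-f\|^2+4\tau .$$
Off $\Omega$ we have $\|f_n-f\|\le2\log n$. This proves (4.1), and (2.5) gives the rate. ∎

*Proof of Theorem 2.* Let $Y_{\ell1}$ be the first measurement of subject $\ell$, and put $T'=(\log n/(16\gamma))^{1/\beta}$. On $\mathbb R\times\mathcal S_m$ define the real function
$$\tilde f_n^*(s,w)=\frac1{2\pi}\int_{-T'}^{T'}\frac{e^{-i\omega s}}{\phi(\omega)}\;\frac1n\sum_{\ell=1}^ne^{i\omega u(Y_{\ell1})}\,\Psi_T(w,\xi_\ell)\;\mathrm d\omega .$$
Obtain $f_n^*$ from it by the rule (3.6).

We have $u(Y_1)=u(X)+u(\varepsilon_1)$, and $u(\varepsilon_1)$ is a function of the eigenvalues of $\varepsilon_1$. So Lemmas 1 and 3 give
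$$\mathbb E\big[e^{i\omega u(Y_1)}\Psi_T(w,\xi)\big]=\phi(\omega)\,\mathbb E\big[e^{i\omega u(X)}\kappa_T(w,X^\circ)\big].$$
Thus $\mathbb E\tilde f_n^*=\Pi f$, where $\Pi$ is the tensor product of $\Pi_T$ with the Fourier projection onto $|\omega|\le T'$. The multiplier of $\Pi$ lies in $[0,1]$ and equals one where $\Delta\le\min(T',T/2)^2$. Hence
$$\|f-\Pi f\|^2\le Q\min(T',T/2)^{-2\sigma}.$$

Apply Lemma 4 for each $\omega$, with $c_\ell=e^{i\omega u(Y_{\ell1})}$. This gives
$$\mathbb E\sup|\tilde f_n^*-\Pi f|\le Cn^{-1/4}\int_{-T'}^{T'}\frac{\mathrm d\omega}{|\phi(\omega)|}\ll n^{-3/16}\log n .$$
The proof of Theorem 1 now applies with $\Pi$ in place of $\Pi_T$, and with an exceptional event of probability $O(n^{-1/16}\log n)$. ∎

### Proof of the Lower Bound

We prove Theorem 3 by the method of moment matching. Fix an integer $k\ge\sigma/2$. By the spectral theorem and Hölder's inequality,
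$$\|\Delta^{\sigma/2}h\|\le\|h\|^{1-\sigma/(2k)}\,\|\Delta^kh\|^{\sigma/(2k)},\qquad h\in C_c^\infty(\mathcal X). \tag{5.7}$$
Take a smooth compactly supported density that is positive at $\mathbf I_m$. Average it with many of its translates under isometries, with disjoint supports. By (5.7), this gives a density $f_0$ with $f_0(\mathbf I_m)>0$ and $\|\Delta^{\sigma/2}f_0\|\le\frac12\sqrt Q$.

Let $d=\dim\mathcal X$. Use coordinates $x(\theta)=\exp(\sum_p\theta_pE_p)$, where $E_1,\dots,E_d$ is a basis of the tangent space at $\mathbf I_m$. Put $N=\sum_jN_j$ and $S=\sum_jY_j$. For one subject, the likelihood ratio of $X=x(\theta)$ to $X=\mathbf I_m$ is
$$\Lambda_\theta=|x(\theta)|^{-N/2}\exp\Big(-\tfrac12\operatorname{tr}\big[(x(\theta)^{-1}-\mathbf I_m)S\big]\Big),$$
which extends to an entire function of $\theta$.

Choose $a>0$ so small that $\operatorname{Re}x(\theta)^{-1}\ge\frac12\mathbf I_m$ on the complex polydisc $\max_p|\theta_p|\le2a$, and $f_0$ is bounded away from zero on the real cube $[-a,a]^d$. On the polydisc, $|\Lambda_\theta|\le Ce^{\operatorname{tr}S/4}$. This bound is integrable under $X=\mathbf I_m$, since then $\operatorname{tr}S\sim\chi^2_{mN}$. By Cauchy's estimates, the Taylor polynomial $\Lambda_\theta^J$ of degree less than $J$ in each variable satisfies
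$$|\Lambda_\theta-\Lambda_\theta^J|\le C\,2^{-J}e^{\operatorname{tr}S/4},\qquad\theta\in[-a,a]^d. \tag{5.8}$$

Divide the cube into $(2J)^d$ equal subcubes. In each, place a translated and dilated copy $h_p$ of a fixed nonzero smooth bump. Consider the vectors $(c_p)\in[-1,1]^{(2J)^d}$ for which $\sum_pc_ph_p$ is orthogonal, under $\mathrm d_*x$, to all polynomials in $\theta$ of degree less than $J$ in each variable. They form a nonempty polytope cut out by $J^d$ linear equations. At an extreme point, at most $J^d$ coordinates differ from $\pm1$, so at least half of them equal $\pm1$.

For such a point put $h=c_0J^{-\sigma}\sum_pc_ph_p$. Then
$$\int h\,\mathrm d_*x=0,\qquad \|h\|_\infty\le Cc_0J^{-\sigma},\qquad \|h\|\asymp c_0J^{-\sigma},\qquad \|\Delta^kh\|\le Cc_0J^{2k-\sigma}.$$
By (5.7), $f_0\pm h\in H_\sigma(\mathcal X,Q)$ for a small $c_0>0$ that does not depend on $J$.

By orthogonality and (5.8), the laws of one subject's data under $f_0+h$ and $f_0-h$ are within $C2^{-J}$ in total variation. Take $J=\lceil2\log_2n\rceil$. The laws of the whole sample are then within $C/n$. Le Cam's two-point inequality bounds the minimax risk below by a constant times $\|h\|^2\asymp(\log n)^{-2\sigma}$. ∎

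### Proof of Theorem 4

When matrices are placed side by side, the spans of the leading columns of the result are determined by the individual flags. By Lemma 1, flags drawn from several measurements can therefore be joined. Given $X$, the joined flag, truncated to length at most $m-1$, is distributed as the flag of independent $N(0,X)$ vectors.

*Part (b).* The first $r-1$ measurements give a flag of length $m-1$, and the last gives a conditionally independent line. This produces $\xi\sim P_X$, which is all that the proof of Theorem 1 uses.

*Sufficiency in (a).* Put $p=m-p_r$, so that $1\le p\le p_1+\dots+p_{r-1}$. We obtain the flags of an $m\times p$ matrix and of an $m\times p_r$ matrix. Given $X$, they are distributed as if all $m$ columns were independent $N(0,X)$ vectors.

Take the first $a$ columns of the first matrix and the first $b$ columns of the second. Let $D_{a,b}$ be the determinant of their first $a+b$ rows, with $D_{0,0}=1$. For each $j=1,\dots,m-1$ choose $0\le a<p$ and $0\le b<p_r$ with $a+b=j-1$, and set
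$$U_j=\log\Big(\frac{D_{a+1,b+1}\,D_{a,b}}{D_{a+1,b}\,D_{a,b+1}}\Big)^2 .$$
This depends only on the two flags.

Compute $U$ after applying a matrix $g$ with $\det g=\pm1$. As in the proof of Lemma 2, its law is that of
$$\big(H_{j+1}(gX^\circ g')-H_j(gX^\circ g')\big)_{j<m}+U^0,$$
where $U^0$ is independent of $X$ and is computed from standard normal columns. Each coordinate of $U^0$ is a linear combination of logarithms of chi-square variables, so $U^0$ has an exponential moment. Its characteristic function is therefore real analytic, and is nonzero on a dense set.

Dividing on that set and using continuity, we see that the law of the data determines the law of $H(gX^\circ g')$ for every such $g$. By (2.2) and (5.4) it determines $\mathbb E\,\kappa_T(w,X^\circ)$ for all $T$ and $w$. By (2.6) it determines the law of $X^\circ$.

*Necessity in (a).* Suppose $\sum_jp_j<m$. Then either $r=1$ and $q_1=m$, or $N=\sum_jq_j<m$.

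In the first case let $W$ be a nonsingular standard Wishart matrix. The models $(X,\varepsilon_1)=(\mathbf I_m,W)$ and $(X,\varepsilon_1)=(W,\mathbf I_m)$ give the same data and different shape laws.

In the second case take $W_m(q_j,\mathbf I_m)$ errors, independent of $X$ and of each other. The data are then a function of an $m\times N$ matrix whose columns, given $X$, are independent $N(0,X)$ vectors. The characteristic function of this matrix is $\Theta\mapsto\mathbb E\exp(-\frac12\operatorname{tr}X\Theta\Theta')$, and $\Theta\Theta'$ is always singular.

Let $\mathcal D$ be the determinant of the symmetric matrix of operators with diagonal entries $\partial/\partial x_{jj}$ and off-diagonal entries $\frac12\partial/\partial x_{jl}$. Then $\mathcal De^{\operatorname{tr}xB}=|B|\,e^{\operatorname{tr}xB}$ for symmetric $B$. For $h\in C_c^\infty(\mathcal P_m)$, let $\nu$ be the signed measure with Lebesgue density $\mathcal Dh$. Integration by parts shows that $\nu$ annihilates $e^{-\operatorname{tr}xB}$ for every singular $B$, including $B=0$. If $\nu\neq0$, its normalized positive and negative parts are therefore two laws of $X$ that give the same law of the data.

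It remains to make their shape laws differ. Put
$$A=\operatorname{diag}(1,\dots,1,1-m),\qquad s(x)=(\operatorname{tr}Ax/\operatorname{tr}x)^m .$$
The function $s$ depends only on $x^\circ$. Since $\operatorname{tr}A=0$, we have $\mathcal Ds(\mathbf I_m)=m!\,|A|/m^m\ne0$. If $h\ge0$ is nonzero and supported near $\mathbf I_m$, then
$$\int s\,\mathrm d\nu=(-1)^m\int h\,\mathcal Ds\;\mathrm dx\ne0 .$$
So the two shape laws differ. ∎

### Proof of the Corollary

If the shape laws agree, Lemma 1 shows that the $2n$ pairs $\xi$ are independent and identically distributed. The permutation test therefore has level at most $\alpha$.

Suppose the shape laws differ. Then the two laws of $\xi$ differ on some $B\in\mathcal B$. Otherwise $V(g\xi)$ would have the same law in both groups for every $g$, contradicting Lemma 3 and (2.6). So the statistic exceeds a positive constant with probability tending to one.

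The class $\mathcal B$ picks out at most $(2n+1)^C$ subsets of the pooled sample. By Hoeffding's inequality for sampling without replacement and a union bound, the permutation critical value is $O(\sqrt{\log n/n})$. Hence the power tends to one. By Lemma 1 it does not depend on the errors. ∎

## References

[1] A. P. Calderón. On an inverse boundary value problem. In *Seminar on Numerical Analysis and its Applications to Continuum Physics*, 65–73. Rio de Janeiro, 1980.

[2] J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.

[3] A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *Ann. Statist.*, 36:665–685, 2008.

[4] J. Ditlevsen and J. Frahm. Construction and analysis of symmetry breaking operators for the pair $(\mathrm{GL}(n+1,\mathbb R),\mathrm{GL}(n,\mathbb R))$. arXiv:2403.14267, 2024.

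[5] H. Furstenberg. A Poisson formula for semi-simple Lie groups. *Ann. of Math.*, 77:335–386, 1963.

[6] L. R. Haff, P. T. Kim, J.-Y. Koo, and D. St. P. Richards. Minimax estimation for mixtures of Wishart distributions. *Ann. Statist.*, 39:3417–3440, 2011.

[7] S. Helgason. *Groups and Geometric Analysis.* Academic Press, 1984.

[8] Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216, 2008.

[9] S. F. Huckemann, P. T. Kim, J.-Y. Koo, and A. Munk. Möbius deconvolution on the hyperbolic plane with application to impedance density estimation. *Ann. Statist.*, 38:2465–2498, 2010.

[10] P. Kim and D. Richards. *Deconvolution Density Estimation on Spaces of Positive Definite Symmetric Matrices.* University of Guelph and Penn State University.

[11] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 20:69–76, 1967.

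[12] T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.*, 65:139–165, 1998.

[13] R. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

[14] A. Schwartzman. *Random Ellipsoids and False Discovery Rates: Statistics for Diffusion Tensor Imaging Data.* PhD thesis, Stanford University, 2006.

[15] A. Terras. *Harmonic Analysis on Symmetric Spaces and Applications II.* Springer, 1988.

[16] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15:234–251, 1987.

[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
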